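# A Short Proof of Convergence of the Subgradient Method for Limit Extremal Problems

Claude

*Autonomous unpublished manuscript*

We give a short proof of V. I. Ivanov's theorem on the subgradient method for continuously convergent quasiconvex functions on $R^m$. The feasible set is closed and convex, the sublevel sets have non-zero normals at non-optimal feasible points, and the steps tend to zero and have a divergent sum. If the limit problem has a nonempty bounded solution set, then from any feasible start the iterates approach this set and their values approach the minimum. Neither continuity of the given functions nor convergence of their infima has to be assumed.

*AMS Subj. Classification:* 65K05, 90C26, 90C31

*Key Words:* limit extremal problems, subgradient method, quasiconvex functions, continuous convergence, stability

## 1. Introduction

In a **limit extremal problem** one has to minimize a function that is accessible only through a sequence of approximations. Let $X\subset R^m$ and $f,\ f_k:R^m\to R$, and put

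$$f^*=\inf\{f(x):\ x\in X\},\tag{1.1}$$

$$f_k^*=\inf\{f_k(x):\ x\in X\},\quad k=0,1,2,\dots\tag{1.2}$$

The task is to solve (1.1) by a method whose $k$-th step uses only $f_k$.

We write $X^*$ and $X_k^*$ for the solution sets of (1.1) and (1.2). The scalar product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean, and $B(p,r):=\{y:\|y-p\|\le r\}$. Further, $\rho(x,A)$ is the distance from $x$ to a set $A$, $S_r(A):=\{y\in R^m:\rho(y,A)\le r\}$, and $\Pi(X,x)$ is the point of a closed convex set $X$ nearest to $x$.

**Definition 1.1.** Functions $h_k:R^m\to R$ **converge continuously** to $h:R^m\to R$ if $h_k(y_k)\to h(y)$ whenever $y_k\to y$.

**Definition 1.2.** A function $h:R^m\to R$ is **quasiconvex** if $h(z)\le\max\{h(x),h(y)\}$ for all $x,y$ and all $z$ in the segment $[x,y]$.

The role of the subdifferential is played by the cone

$$\mathcal D\,h(x):=\{\xi\in R^m:\ \langle\xi,y-x\rangle\le0\ \text{ whenever } h(y)\le h(x)\}.$$

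The next fact is classical (see [11, Chapter 7]). We prove it for completeness.

**Lemma 1.1.** *If $h_k\to h$ continuously, then $h$ is continuous and $h_k\to h$ uniformly on every compact set $K$. In particular, an inequality $h<a$ or $h>a$ that holds on $K$ also holds on $K$ for $h_k$, for all large $k$.*

Proof. Fix $y$ and $\delta>0$. For some $n$ we have $|h_k-h(y)|\le\delta$ on $B(y,1/n)$ for all $k\ge n$. Otherwise there would be $k_1<k_2<\dots$ and points $y_{k_n}\to y$ with $|h_{k_n}(y_{k_n})-h(y)|>\delta$, and putting $y_k=y$ for the other indices would violate Definition 1.1. Letting $k\to\infty$ gives $|h-h(y)|\le\delta$ on the same ball. Thus $h$ is continuous at $y$, and $|h_k-h|\le2\delta$ on the ball for $k\ge n$. Finitely many such balls cover $K$. The last claim follows because $h$ attains its extrema on a nonempty $K$. ∎

We shall refer to the following assumptions:

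1) $X$ is nonempty, closed and convex;

2) every $f_k$ is quasiconvex;

3) $f_k$ converges continuously to $f$;

4) $\mathcal D\,f_k(x)\ne\{0\}$ for every $k$ and every $x\in X\setminus X_k^*$.

These are the assumptions of Ivanov [5], except that upper semicontinuity of $f_k$ is not required.

The **subgradient method** uses steps satisfying

$$\lambda_k>0,\quad\lambda_k\to0,\quad\sum_{k=0}^\infty\lambda_k=\infty.\tag{1.3}$$

It starts at any $x_0\in X$ (for other starting points see Remark 3.1) and proceeds by the rule

$$x_{k+1}=\Pi(X,x_k-\lambda_ku_k),\tag{1.4}$$

where $u_k$ is an arbitrary unit vector of $\mathcal D\,f_k(x_k)$, and $u_k=0$ if this cone is $\{0\}$. Since the projection is nonexpansive,

$$\|x_{k+1}-p\|\le\|x_k-\lambda_ku_k-p\|\quad\forall p\in X.\tag{1.5}$$

The choice $p=x_k$ shows that $\|x_{k+1}-x_k\|\le\lambda_k$.

For a fixed objective the method is due to Shor (see [12]) and Polyak [10]. Kiwiel [6] gives a general treatment of a fixed quasiconvex objective. Ermolev and Nurminskii [3] applied the method to convex functions converging uniformly on a compact convex set. The main result of Ivanov [5, Theorem 3.1] states that $\rho(x_k,X^*)\to0$ and $f_k(x_k)\to f^*$ under Assumptions 1–4, provided that $X^*$ is nonempty and bounded, the $f_k$ are continuous, and $f_k^*\to f^*$.

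The proof in [5] is the only one of this theorem that we know. It rests on three lemmas about moving sublevel sets, each proved by contradiction along a subsequence, and on a weak convergence theorem. It then has two stages: the iterates are shown to enter each neighbourhood of $X^*$, and an induction with cases shows that they stay close afterwards. The same two stages are customary for a fixed objective, see [12, Chapter 2] and [8], and for constant steps [4, proof of Theorem 3.3] and [2].

The present paper shortens the argument in two ways. First, we compare $f_k$ with one fixed level on two fixed compact sets. One direct lemma then replaces the three, and the numbers $f_k^*$ never appear. Second, we follow the iterates backwards: if a late iterate is far from $X^*$, then its predecessor is farther. This one implication replaces the weak convergence theorem and both stages. As a result, the continuity of $f_k$ and the condition $f_k^*\to f^*$ drop out of the theorem.

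The tools themselves are known. Lemma 2.1 is the basic estimate of Shor and Polyak, and its test point is also used in [5] and [9, Lemma 1]. The segment in Lemma 3.1 is the usual device for bounding convex sublevel sets, and a form of it occurs in [5, Lemma 3.1]. Looking back from a given index of a non-monotone sequence is familiar from the lemma of Maingé [7], which we do not need.

The proof of the main result, Theorem 3.1, uses only Lemmas 1.1, 2.1 and 3.1. The other two results of [5], on weak convergence and on stability, follow from the same lemmas in a few lines. All three keep their numbers from [5].

## 2. Weak convergence of the method

**Lemma 2.1.** *Suppose that Assumptions 1 and 4 hold. Let $p\in X$ and $r\ge\lambda_k$, and let $f_k(y)<f_k(x_k)$ for all $y\in B(p,r)$. Then*

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-r\lambda_k.\tag{2.1}$$

Proof. Since $f_k(p)<f_k(x_k)$, we have $x_k\notin X_k^*$, so $\|u_k\|=1$ by Assumption 4. The definition of $\mathcal D\,f_k(x_k)$, applied to $y=p+ru_k$, gives $\langle u_k,x_k-p\rangle\ge r$. By (1.5),

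$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2r\lambda_k+\lambda_k^2\le\|x_k-p\|^2-r\lambda_k.\qquad∎$$

The following theorem is not used later.

**Theorem 2.1.** *Suppose that Assumptions 1, 3 and 4 hold and that $f_k^*\to f^*$, where $f^*=-\infty$ is allowed. Then $f_{k_j}(x_{k_j})\to f^*$ along some subsequence, and all accumulation points of $\{x_{k_j}\}$ belong to $X^*$.*

Proof. Let $a>f^*$ and take $p\in X$ with $f(p)<a$. By Lemma 1.1 there is $r>0$ such that $f_k<a$ on $B(p,r)$ for all large $k$. If $f_k(x_k)\ge a$ for all large $k$, then (2.1) holds for all large $k$, which is impossible because $\sum\lambda_k=\infty$. Hence $\liminf f_k(x_k)\le f^*$. Equality holds because $f_k(x_k)\ge f_k^*\to f^*$, and this gives the subsequence. Any accumulation point $y$ of it lies in $X$, and $f(y)=f^*$ by Lemma 1.1. ∎

## 3. Strong convergence of the method

**Lemma 3.1.** *Suppose that Assumptions 1–3 hold and that $X^*$ is nonempty and bounded. For each $\epsilon>0$ there are $r\in(0,\epsilon]$ and an index $s$ such that*

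$$f_k(y)<f_k(x)\quad\text{whenever}\quad k\ge s,\ \ y\in S_r(X^*),\ \ x\in X,\ \ \rho(x,X^*)\ge\epsilon.$$

Proof. The function $f$ is continuous and exceeds $f^*$ on the compact, possibly empty, set

$$C:=\{z\in X:\ \rho(z,X^*)=\epsilon\}.$$

Choose $a>f^*$ with $f>a$ on $C$. The open set $\{f<a\}$ contains the compact set $X^*$, so it contains $S_r(X^*)$ for some $r\in(0,\epsilon]$. By Lemma 1.1 there is $s$ such that

$$f_k<a\ \text{ on } S_r(X^*),\qquad f_k>a\ \text{ on } C\qquad\forall k\ge s.$$

Let $k,x,y$ be as in the statement, and take $p\in X^*$. The segment $[p,x]$ lies in $X$ and, by continuity of the distance, meets $C$ at some point $z$. Thus $a<f_k(z)\le\max\{f_k(p),f_k(x)\}$. Since $f_k(p)<a$, we get $f_k(x)>a>f_k(y)$. ∎

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold and that $X^*$ is nonempty and bounded. Then every sequence (1.4) with $x_0\in X$ and steps (1.3) satisfies*

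$$\rho(x_k,X^*)\to0\quad\text{and}\quad f_k(x_k)\to f^*.$$

Proof. Put $d_k:=\rho(x_k,X^*)$ and fix $\epsilon>0$. Take $r$ and $s$ from Lemma 3.1, and increase $s$ so that $\lambda_k\le r$ for $k\ge s$. We claim that for $k\ge s$

$$d_{k+1}\ge2\epsilon\quad\text{implies}\quad d_k^2\ge d_{k+1}^2+r\lambda_k.\tag{3.1}$$

Indeed, $d_k\ge d_{k+1}-\lambda_k\ge\epsilon$. By Lemma 3.1, every $p\in X^*$ therefore satisfies the hypothesis of Lemma 2.1. Taking the infimum over $p\in X^*$ in (2.1) proves the claim.

Now let $n>s$ and $d_n\ge2\epsilon$. By (3.1) we also have $d_{n-1}\ge2\epsilon$, and so on down to $d_s$. Adding the inequalities (3.1) for $k=n-1,\dots,s$ gives

$$d_s^2\ge r\,(\lambda_s+\dots+\lambda_{n-1}).$$

By (1.3) this is possible for only finitely many $n$. Hence $d_k\to0$.

On the compact set $S_1(X^*)$, the function $f$ is uniformly continuous and $f_k\to f$ uniformly. Since $d_k\to0$, it follows that $f(x_k)\to f^*$ and $f_k(x_k)-f(x_k)\to0$. ∎

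**Remark 3.1.** In [5] the starting point need not be feasible, and $x_{k+1}=x_k$ when $\mathcal D\,f_k(x_k)=\{0\}$. Such a sequence lies in $X$ after its first projected step, so Theorems 2.1 and 3.1 apply to its tail. The only other possibility is that it stays forever at $x_0\notin X$, as happens for $X=[1,2]$, $f_k(x)=f(x)=\max\{x,0\}$, $x_0=-1$. The conclusion of Theorem 3.1 is then false, so this case has to be excluded in [5] as well.

**Remark 3.2.** Assumption 2 can also be omitted from Theorem 3.1. It served only to obtain $f_k(x)\ge f_k(z)$ at the end of Lemma 3.1, and Assumption 4 gives this too. Since $f_k(p)<f_k(z)$, there is a unit vector $v\in\mathcal D\,f_k(z)$, and the test point $p+rv$ yields $\langle v,z-p\rangle\ge r$. If $x\ne z$, then $x-z$ is a positive multiple of $z-p$. Hence $\langle v,x-z\rangle>0$, which forces $f_k(x)>f_k(z)$.

## 4. Stability of the optimal value

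For continuous $f_k$, the next statement is derived in [5] from a theorem of Beer and Lucchetti [1] on epi-convergence. It is also a direct consequence of Lemma 3.1.

**Corollary 4.1.** *Suppose that Assumptions 1–3 hold and that $X^*$ is nonempty and bounded. Then $f_k^*\to f^*$.*

Proof. Let $K:=X\cap S_1(X^*)$. By Lemma 3.1 with $\epsilon=1$, for large $k$ the values of $f_k$ on $X\setminus K$ exceed its values on $X^*\subset K$. Thus $f_k^*=\inf_Kf_k$, while $f^*=\inf_Kf$. By Lemma 1.1,

$$|f_k^*-f^*|\le\sup_K|f_k-f|\to0.\qquad∎$$

**Remark 4.1.** The boundedness of $X^*$ is needed here even for continuous functions. For $X=R$, $f_k(x)=x/(k+1)$ and $f=0$, Assumptions 1–4 hold, but $f_k^*=-\infty$ and $f^*=0$.
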